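# Bootstrap-Assisted Binary Segmentation of Nonstationary Time Series: A Short Proof and a Corrected Localization Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained analysis of bootstrap-assisted robust binary segmentation (BARBS), the procedure of Cai and Zhou (2026). Localization follows from an inequality for three points on a semicircle. Calibration follows from viewing the data and the bootstrap as Brownian motions run on nearly the same clock. We prove the assertions of their main theorem on the Type I error and on the number of change points in full, under weaker restrictions on the parameters. Its assertion on the locations is false as stated. For minimum relative spacing $\gamma_n$ and minimum jump $\Delta_n$, we prove the rate $\gamma_n^{-4}\Delta_n^{-2}\log n$ in place of $\gamma_n^{-2}\Delta_n^{-2}\log n$, and we show that the fourth power is necessary even for i.i.d. Gaussian errors. In one boundary case a restriction on the significance level is also necessary. The originally stated rate holds after one refinement step.

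**Keywords:** Binary segmentation, multiplier bootstrap, nonstationarity, Skorokhod embedding.

## 1 Introduction

Binary segmentation (Vostrikova, 1981) finds several breaks in a time series by repeatedly solving a problem with one break. Its analysis is delicate because every interval after the first has estimated endpoints. If the recursion is stopped by bootstrap tests, these tests must also remain accurate on such random intervals, at levels that may be polynomially small.

We work with the model
$$X_i=\beta(i/n)+\varepsilon_i,\qquad i=1,\dots,n.$$
The errors are centered and may be nonstationary. The trend is bounded uniformly in $n$ and equals $\beta_l$ on $(\tau_l,\tau_{l+1}]$, where $0=\tau_0<\dots<\tau_{r_n+1}=1$. The change points are $k_l^\ast=\lfloor n\tau_l\rfloor$ and the jumps are $\Delta_l=\beta_l-\beta_{l-1}$.

The usual route to consistency is due to Venkatraman (1992). One studies the shape of the weighted population CUSUM, bounds its decay near a maximizer, and then adds the noise; see also Cho and Fryzlewicz (2015). Fryzlewicz (2014) appends a second argument to sharpen the resulting rate for i.i.d. Gaussian errors. Bai (1997) treats linear processes with a fixed number of breaks, and Zhou (2013) calibrates a single CUSUM test under nonstationarity by a bootstrap.

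Cai and Zhou (2026) introduced BARBS, which tests each interval by a multiplier bootstrap at a level proportional to its length. Their main result, Theorem 3.1, concerns the Type I error, the number of estimated change points and their accuracy. According to their introduction, the analysis combines a sequential Gaussian approximation, recent Gaussian comparison and anti-concentration results, and several inequalities for dependent sequences. Our comparison rests on their main text; we have not seen their Supplementary Materials.

In this paper we use three elementary arguments instead.

1. The CUSUM path of the data lies below a multiple of a semicircle and touches it at the estimated split. Comparing two chords gives the final localization rate at once. No shape analysis of the weighted population CUSUM and no preliminary rate are needed.
2. The bootstrap partial sums are exactly a time-changed Brownian motion, and the partial sums of the errors are nearly so. One second-moment bound controls both clocks on all intervals simultaneously. No Gaussian comparison theorem is needed.
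3. Conditioning on the maximizing coordinate shows that a small shift of the threshold changes the tail of a Gaussian maximum by a factor $1+o(1)$. Hence the approximation errors need not be small in comparison with the local levels.

Beyond basic facts on Brownian motion, we quote only the inequalities of Doob, Burkholder and Fuk–Nagaev, and Skorokhod's embedding. Earlier sources of the ideas are credited where they are used.

We do not prove the localization assertion of Cai and Zhou in its printed form, because it admits two counterexamples. We prove it with the two corrections that these examples require.

Section 2 recalls the procedure. Section 3 states the theorem and the counterexamples, Section 4 treats the refined estimators, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminary

Intervals are sets of integers $I=(s,e]$, with endpoints $s,e$ and length $N=|I|=e-s$. For a sequence $x$, put $x(I)=\sum_{i\in I}x_i$ and $\bar x(I)=x(I)/|I|$. Its CUSUM path on $I$ is
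$$H_I[x](k)=x(s,k]-\frac{k-s}{N}\,x(s,e],\qquad s\le k\le e.$$
We write $|\cdot|_p$ for the $\ell^p$ norm and $\|\cdot\|_p$ for the $\mathcal L_p$ norm.

As in Wu (2005), let $\varepsilon_i=\mathcal G_i(\mathcal F_i)$, where $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$ and the $\eta_i$ are i.i.d. The maps $\mathcal G_i$ may depend on $n$. A superscript $[j]$ means that $\eta_j$ is replaced by an independent copy, and $\delta_{h,q}=\max_{i}\|\varepsilon_i-\varepsilon_i^{[i-h]}\|_q$.

### 2.2 Bootstrap-assisted testing and estimation

Given a window size $m$, let $I^\circ=(s+m,e-m]$ and $w(k)=\sqrt{(k-s)(e-k)}$. The test statistic and the split point are
$$T_I=N^{-1/2}\max_{k\in I^\circ}|H_I[X](k)|,\qquad \widehat k_I\in\operatorname*{arg\,max}_{k\in I^\circ}\frac{|H_I[X](k)|}{w(k)}.$$
Put $Y_j(x)=(2m)^{-1/2}\{x(j-m,j]-x(j,j+m]\}$. With i.i.d. standard Gaussian multipliers $G_j$ independent of the data, the bootstrap statistic is
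$$T_I^\ast=(N-2m)^{-1/2}\max_{k\in I^\circ}\big|H_{I^\circ}[(Y_j(X)G_j)_j](k)\big|.$$
The test rejects when $T_I$ exceeds the conditional $(1-\widetilde\alpha_I)$-quantile of $T_I^\ast$, where $\widetilde\alpha_I=\alpha N/n$. In terms of $p_I=\mathbb P(T_I^\ast\ge T_I\mid X)$, it rejects if $p_I<\widetilde\alpha_I$ and does not reject if $p_I>\widetilde\alpha_I$. Simulated quantiles are covered by Remark 1.

### 2.3 The BARBS procedure

BARBS first tests $(0,n]$. Whenever it rejects on $I=(s,e]$, it records $\widehat k_I$ and tests those of $(s,\widehat k_I]$ and $(\widehat k_I,e]$ that have length at least $L$. The default is $L=2m+1$; our proofs allow any $L$ between $2m+1$ and $n\gamma_n/2$, with $\gamma_n$ as in (A2) below. The recorded points are $\widehat k_1<\dots<\widehat k_{\widehat r_n}$. Define
$$\mathcal A_n(b)=\big\{\widehat r_n=r_n\text{ and }|\widehat k_l-k_l^\ast|\le b\text{ for all }1\le l\le r_n\big\}.$$

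## 3 Theoretical results

The assumptions of Cai and Zhou (2026) are as follows.

- **(A1)** For some $q\ge4$ and $\chi\in(0,1)$, $\delta_{h,q}=O(\chi^h)$ and $\max_i\|\varepsilon_i\|_q=O(1)$. Also, $\min_{1\le i\le n-h_n}\mathbb E(\sum_{j=i}^{i+h_n}\varepsilon_j)^2\to\infty$ whenever $h_n\to\infty$ and $h_n<n$.
- **(A2)** $\min_l|\Delta_l|\ge\Delta_n\asymp n^{-\varpi}$ and $\min_l(\tau_{l+1}-\tau_l)\ge\gamma_n\asymp n^{\Theta-1}$, where $\varpi\ge0$ and $\Theta\in(0,1]$.
- **(A3)** $m\asymp n^\omega$, where $0<\omega<\Theta$.
- **(A4)** $\Theta>6/7+4\varpi/7$ and
$$\max(2/q,\ 3-3\Theta,\ 2-2\Theta+2\varpi,\ 9-10\Theta+6\varpi)<\omega<(7+4/q)\Theta-(6+4/q).$$

We need only the following consequence of (A4), in which $g=1-\Theta$.

- **(A4′)** $2g<\omega<1-2g$, $\quad 9g+2\varpi<1$, $\quad 4g+4\varpi<1$.

Indeed, (A4) gives $7g+4\varpi<1$ and $2g+2\varpi<\omega<1-7g$. When $\varpi=0$, (A4′) allows every $\Theta>8/9$, while (A4) requires $\Theta>9/10$.

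Put $\pi_n=\gamma_n\Delta_n(\log n)^{1-q}$.

**Theorem 3.1.** *Let $\alpha\in(0,1)$ be fixed, or let $\alpha\to0$ with $\alpha\gtrsim(\log n)^{-a}$ for some $a>0$. Assume (A1)–(A3).*

*(a) If $r_n=0$, then $\mathbb P(\widehat r_n>0)=\alpha\{1+o(1)\}$.*

*(b) If $r_n\ge1$ and (A4′) holds, then $\mathbb P(\widehat r_n=r_n)\ge1-\alpha\{1+o(1)\}$. Moreover, for some $C>0$,*
$$\mathbb P\big\{\mathcal A_n(C\gamma_n^{-4}\Delta_n^{-2}\log n)\big\}=\prod_{l=0}^{r_n}\{1-\alpha(\tau_{l+1}-\tau_l)\}+o(\alpha)+O(\pi_n).\tag{3.1}$$
*This probability is at least $1-\alpha\{1+o(1)\}$ if $\Theta<1$, or $\varpi>0$, or $\alpha(\log n)^{q-1}\to\infty$.*

Part (a) is Theorem 3.1(a) of Cai and Zhou. Their part (b) asserts, under (A1)–(A4) and for all the above levels, that
$$\mathbb P\big\{\mathcal A_n(C\gamma_n^{-2}\Delta_n^{-2}\log n)\big\}\ge1-\alpha\{1+o(1)\}.\tag{3.2}$$
Theorem 3.1 proves (3.2) when $\Theta=1$, provided that $\varpi>0$ or $\alpha(\log n)^{q-1}\to\infty$. The product in (3.1) also confirms their observation that the Bonferroni allocation is conservative only to second order in $\alpha$.

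The next theorem shows that both departures from (3.2) are needed.

**Theorem 3.2.** *Let $n\to\infty$ through even integers.*

*(a) For all parameters satisfying (A4′) with $\Theta<1$, there is a trend with four jumps satisfying (A2) such that, for i.i.d. standard Gaussian errors, $\mathbb P\{\mathcal A_n(b_n)\}\to0$ whenever $b_n=o(\gamma_n^{-4}\Delta_n^{-2})$.*

*(b) Let $\Theta=1$, $\varpi=0$, $0<\omega<1$, $q\ge4$ and $a>q-1$. There are i.i.d. errors satisfying (A1) and a trend with one unit jump such that $(\log n)^a[1-\mathbb P\{\mathcal A_n(C\log n)\}]\to\infty$ for every $C>0$.*

For example, $q=8$, $\Theta=0.95$, $\varpi=0$ and $\omega=1/2$ satisfy (A4). The radius in (3.2) is then of order $n^{0.1}\log n$, whereas no radius $o(n^{0.2})$ suffices. Part (b) refutes (3.2) for $\alpha=(\log n)^{-a}$ with $a>q-1$. On the borderline $\Theta=1$, $\varpi=0$, $\alpha\asymp(\log n)^{1-q}$, (3.1) gives $1-O(\alpha)$, and we do not decide (3.2).

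The proof of Theorem 3.2(a) involves only the first split, and uses neither the trimming nor the stopping rule. It therefore also contradicts, for $\Theta<1$ close to $1$, the rate printed in Theorem 3.1 of Fryzlewicz (2014) for ordinary binary segmentation. A fourth power of the spacing already appears in the upper bound of Wang and Samworth (2018) for a variant of wild binary segmentation.

**Remark 1.** Suppose each test uses $B$ fresh bootstrap draws, with the $\lceil(1-\widetilde\alpha_I)B\rceil$-th smallest as critical value. If $B\alpha\gamma_n\to\infty$, then part (a) and the lower bounds in part (b) of Theorem 3.1 remain valid. Cai and Zhou point to this condition as a necessary one.

## 4 Refined Estimators

Set $\widehat k_0=0$ and $\widehat k_{\widehat r_n+1}=n$. The second-stage estimator $\widetilde k_l$ of Cai and Zhou maximizes the unweighted $|H_I[X](k)|$ over $s+m\le k\le e-m$, where $I=(s,e]=(\widehat k_{l-1},\widehat k_{l+1}]$. The radius in (3.2) is valid for these estimators.

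**Corollary 4.1.** *Under the assumptions of Theorem 3.1(b), for some $C>0$,*
$$\mathbb P\Big(\widehat r_n=r_n,\ \max_l|\widetilde k_l-k_l^\ast|\le C\gamma_n^{-2}\Delta_n^{-2}\log n\Big)\ge1-\alpha\{1+o(1)\}-O(\pi_n).$$

## 5 Concluding remark

The localization rate has a geometric explanation. Where the population CUSUM path is flat, only the curvature of $w$ pushes the maximizer toward a change point. The resulting drift can be as small as $\gamma_n^2\Delta_n$ per observation, and a random walk overcomes such a drift for about $\gamma_n^{-4}\Delta_n^{-2}$ steps. Lemma A.1, which gives the matching upper bound up to a logarithm, is deterministic and applies with any stopping rule.

## Appendix: Proofs

### A.1 Conventions and classical tools

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. We write $x_n\prec y_n$ if $x_n\le n^{-c}y_n$ for some $c>0$. In the proof of Theorem 3.1, all such bounds and all $o(1)$ terms are uniform over the indices, intervals and outcomes considered.

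Write $r,\gamma,\Delta$ for $r_n,\gamma_n,\Delta_n$, and put $d=n\gamma$. Then $r\le1/\gamma$ and $k_{l+1}^\ast-k_l^\ast\ge d-1$. If $r=0$ we take $\gamma=\Delta=1$, so that (A3) implies (A4′).

For a large constant $K$, fixed in Lemma A.3, put $\rho_0=\rho_{r+1}=0$ and
$$\theta_l=\frac{\gamma^2\max(\Delta,\alpha|\Delta_l|)}{100},\qquad \rho_l=K\theta_l^{-2}\log n,\qquad 1\le l\le r.$$
Thus $\rho_l\le C\gamma^{-4}\Delta^{-2}\log n\prec d$ and $\rho_l|\Delta_l|\le C\gamma^{-4}(\alpha\Delta)^{-1}\log n$. Let $z=n^{1/4+\kappa}$, with $\kappa>0$ small. The three conditions in (A4′) give, respectively,
$$m+\sqrt{nm}+n/\sqrt m\prec d,\qquad \rho_l|\Delta_l|\prec\sqrt d,\qquad z\prec\Delta d/\sqrt n\le C\sqrt d.\tag{A.1}$$

We use the following classical facts.

*Fuk–Nagaev inequality* (Nagaev, 1979; the maximal form follows by Etemadi's inequality). For independent centered $\xi_i$, with constants depending only on $q$,
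$$\mathbb P\Big(\max_k|\xi(0,k]|>x\Big)\le Cx^{-q}\sum_i\mathbb E|\xi_i|^q+C\exp\Big(-cx^2\Big/\sum_i\mathbb E\xi_i^2\Big).$$

*Skorokhod embedding* (Hall and Heyde, 1980, Theorem A.1). Let $D_1,\dots,D_n$ be martingale differences in $\mathcal L_4$. There are a Brownian motion $W$, times $0=t_0\le\dots\le t_n$, and a filtration $(\mathcal H_k)$ to which $(D_k,t_k)$ is adapted, such that
$$D(0,k]=W(t_k),\qquad \mathbb E(t_k-t_{k-1}-D_k^2\mid\mathcal H_{k-1})=0,\qquad \mathbb E(t_k-t_{k-1})^2\le C\,\mathbb ED_k^4.$$
Drawing $(W,t)$ from its conditional law given $D$ places it on an extension of the original space.

*Brownian increments.* By the reflection principle and a union bound over integer times, with probability at least $1-n^{-2}$,
$$|W(x)-W(y)|\le C\sqrt{(1+|x-y|)\log n}\qquad\text{for all }x,y\in[0,n^2].\tag{A.2}$$

### A.2 Three lemmas

The first lemma holds for arbitrary data. It quantifies the fact that the split point lies on the convex hull of the partial sums, which Romano et al. (2023) use for computation.

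**Lemma A.1.** *Let $I=(s,e]$, $k=\widehat k_I$ and $\lambda=|H_I[X](k)|/w(k)$. If $x<k<y$ and $x,y\in I^\circ\cup\{s,e\}$, then*
$$|\bar X(x,k]-\bar X(k,y]|\ge\lambda(y-x)/N.$$
*The left side is also at least $\frac\lambda2\sqrt{N/(k-s)}$ if $x=s$, and at least $\frac\lambda2\sqrt{N/(e-k)}$ if $y=e$.*

*Proof.* After a change of sign, $H_I[X]\le\lambda w$ at $x$ and $y$, with equality at $k$. The chord slopes of $H_I[X]$ are local means minus $\bar X(I)$. Hence
$$\bar X(x,k]-\bar X(k,y]\ge\lambda\Big\{\frac{w(k)-w(x)}{k-x}-\frac{w(y)-w(k)}{y-k}\Big\}.$$
Write $t=s+N\sin^2\phi_t$ with $\phi_t\in[0,\pi/2]$, so that $w(t)=N\sin\phi_t\cos\phi_t$. The chord of $w$ between $t$ and $t'$ has slope $\cot(\phi_t+\phi_{t'})$. The expression in braces therefore equals
$$\frac{\sin(\phi_y-\phi_x)}{\sin(\phi_x+\phi_k)\sin(\phi_k+\phi_y)}\ \ge\ \sin(\phi_y-\phi_x)\sin(\phi_y+\phi_x)=\frac{y-x}N.$$
If $x=s$, then $\phi_x=0$ and $\sin(\phi_k+\phi_y)\le2\sin\phi_y$, so the fraction is at least $1/(2\sin\phi_k)$. The case $y=e$ is symmetric. ∎

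The second lemma uses the conditioning argument behind the inequalities of Nazarov (2003) and Chernozhukov et al. (2015), but keeps the error relative. Coordinates of small variance are discarded as in Vijaykumar (2026).

**Lemma A.2.** *Let $U$ be the largest absolute value of at most $n$ centered jointly Gaussian variables, one of which has variance at least $c/\log n$. Let $Q(x)=\mathbb P(U>x)$ and $0<\epsilon\prec1$. Then $Q$ is continuous and, uniformly in $x\in\mathbb R$,*
$$Q(x-\epsilon)\le\{1+o(1)\}Q(x)+n^{-2}.$$

*Proof.* Write $U=\max_j\sigma_j\zeta_j$ with at most $2n$ standard normal $\zeta_j$ and $\sigma_j>0$. Continuity follows. If $x\le\sqrt\epsilon$, then $Q(x)\ge1-C\sqrt{\epsilon\log n}$, which suffices.

Let $x>\sqrt\epsilon$, and put $x_j=x/\sigma_j$, $A=6\sqrt{\log n}$ and $h=A\sqrt\epsilon$. If $U>x-\epsilon$, then $\zeta_j>(1-\sqrt\epsilon)x_j$ for some $j$. With $\bar\Phi$ the standard normal tail, the indices with $x_j>A$ contribute probability at most $2n\bar\Phi(A/2)\le n^{-2}$. Let $S=\max(\zeta_j-x_j)$ over the remaining indices. Since $\mathbb P(S>0)\le Q(x)$, it suffices to compare $\mathbb P(S>-h)$ with $\mathbb P(S>0)$.

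Let $E_j$ be the event that $j$ is the first index attaining $S$. Condition on the residuals $\zeta_i-\operatorname{Cov}(\zeta_i,\zeta_j)\zeta_j$, which are independent of $\zeta_j$. Every $\zeta_j-\zeta_i$ is then nondecreasing in $\zeta_j$. So, up to a null set, $E_j=\{\zeta_j>y\}$ for some $y\in[-\infty,\infty]$. The normal hazard rate is at most $1+A$ on $(-\infty,A]$, and hence
$$\bar\Phi\{\max(y,x_j-h)\}\le e^{h(1+A)}\,\bar\Phi\{\max(y,x_j)\}.$$
Taking expectations and summing over $j$ gives $\mathbb P(S>-h)\le e^{h(1+A)}\mathbb P(S>0)$. Finally, $h(1+A)\to0$. ∎

The third lemma contains all that we need about the errors. Part (i) follows the martingale method of Gordin (1969) and Wu (2007), and part (iii) uses the decomposition of Liu et al. (2013). Bonnerjee et al. (2024) also approximate nonstationary sums by Brownian motion at true and estimated variance times.

**Lemma A.3.** *There are numbers $0=v_0\le\dots\le v_n$ with $v_k-v_{k-1}\le C$, and with $v_{k'}-v_k\ge c(k'-k)/\log n$ whenever $k'-k\ge d/4$. There are also a Brownian motion $W$ and an event $\mathcal E$, with $\mathbb P(\mathcal E^c)=o(\alpha)+O(\pi_n)\mathbf 1(r\ge1)$, on which (A.2) and the following hold:*

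*(i) $\max_{0\le k\le n}|\varepsilon(0,k]-W(v_k)|\le z$;*

*(ii) $\max_{m\le k\le n-m}\big|\sum_{m<j\le k}Y_j(\varepsilon)^2-v_k\big|\prec d$;*

*(iii) $|\bar\varepsilon(J)|\le\theta_l$ for $1\le l\le r$ and every interval $J$ with an endpoint at $k_l^\ast$ and $|J|\ge\rho_l$.*

*Proof.* Let $P_k=\mathbb E(\cdot\mid\mathcal F_k)-\mathbb E(\cdot\mid\mathcal F_{k-1})$. For an adapted sequence $\xi$, put $\Gamma_p(\xi)=\sum_{h\ge0}\max_i\|\xi_i-\xi_i^{[i-h]}\|_p$. We have $\xi_i-\mathbb E\xi_i=\sum_{h\ge0}P_{i-h}\xi_i$ and $\|P_{i-h}\xi_i\|_p\le\|\xi_i-\xi_i^{[i-h]}\|_p$. The inequalities of Doob and Burkholder, applied for each $h$, give for real weights $b_i$
$$\Big\|\max_k\Big|\sum_{i\le k}b_i(\xi_i-\mathbb E\xi_i)\Big|\Big\|_p\le C|b|_2\,\Gamma_p(\xi),\qquad p=2,4.\tag{A.3}$$
By Cauchy–Schwarz, $\Gamma_2(\xi^2)\le2\Gamma_4(\xi)\max_i\|\xi_i\|_4$.

(i) Set $\varepsilon_j=0$ for $j>n$, and define
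$$D_k=\sum_{j\ge k}P_k\varepsilon_j,\qquad R_k=\sum_{j>k}\mathbb E(\varepsilon_j\mid\mathcal F_k),\qquad v_k=\sum_{i=1}^k\mathbb ED_i^2.$$
Then $\varepsilon(0,k]=D(0,k]+R_0-R_k$. By (A1), $\|D_k\|_4+\|R_k\|_4\le C$ and $\|D_k-D_k^{[k-h]}\|_4\le2\sum_{j\ge h}\delta_{j,q}$, so $\Gamma_4(D)\le C$. The last condition in (A1) shows that $v$ increases by at least $1$ over every $\lceil\log n\rceil+1$ steps. This proves the claims on $v$.

Embed $D$ in $W$. Doob's inequality for $t_k-\sum_{i\le k}D_i^2$ and (A.3) for $D^2$ give $\|\max_k|t_k-v_k|\|_2\le C\sqrt n$. By Markov's inequality, outside an event of probability $O(n^{-2\kappa})$,
$$\max_k|t_k-v_k|\le n^{1/2+\kappa},\qquad \max_k|R_k|\le n^{1/4+\kappa/2}.$$
Now (A.2) gives (i).

(ii) Put $Z_j=Y_j(\varepsilon)$, a sequence that is adapted after shifting its index by $m$. We have $\|Z_j\|_4\le C$ by (A.3), and $\Gamma_4(Z)\le\sqrt{2m}\sum_h\delta_{h,q}$ by the triangle inequality. Since $\|Z_j-Y_j(D)\|_2\le C/\sqrt m$,
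$$\mathbb EZ_j^2=\frac{v_{j+m}-v_{j-m}}{2m}+O(m^{-1/2}).$$
Summed over $m<j\le k$, the fractions telescope to $v_k+O(m)$. By (A.3) for $Z^2$, the maximum in (ii) has $\mathcal L_2$ norm at most $C(\sqrt{nm}+m+n/\sqrt m)\prec d$. So (ii) holds with probability $1-O(n^{-c})$.

(iii) Write $\varepsilon_i=\sum_{h\ge0}\varepsilon_{i,h}$, where
$$\varepsilon_{i,h}=\mathbb E(\varepsilon_i\mid\eta_{i-h},\dots,\eta_i)-\mathbb E(\varepsilon_i\mid\eta_{i-h+1},\dots,\eta_i).$$
Then $\|\varepsilon_{i,h}\|_q\le\delta_{h,q}\le C\chi^h$. For fixed $h$, these variables are independent as $i$ runs through a residue class modulo $h+1$. Apply the Fuk–Nagaev inequality to each class with threshold $c\chi^{h/2}x$, noting that $\sum_h(h+1)\chi^{h/2}<\infty$. If $J$ ranges over the subintervals of a fixed interval of length at most $t$, and $x\ge\sqrt t$, we get
$$\mathbb P\Big(\max_J|\varepsilon(J)|>x\Big)\le C\sum_h(h+1)\big(t\chi^{qh/2}x^{-q}+e^{-c\chi^{-h}x^2/t}\big)\le Ctx^{-q}+Ce^{-cx^2/t}.$$
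Let $0<\theta\le C$ and $\rho=K\theta^{-2}\log n$. Take $t=2^{j+1}\rho$ and $x=2^j\rho\theta$, and sum over $j\ge0$. For $K$ large and any $k$,
$$\mathbb P\big(|\bar\varepsilon(J)|>\theta\text{ for some }J\text{ with endpoint }k\text{ and }|J|\ge\rho\big)\le C\theta^{q-2}(\log n)^{1-q}+n^{-2}.\tag{A.4}$$
Since $\theta_l\le C\gamma^2(\Delta+\alpha)$ and $r\le1/\gamma$, these bounds sum over $l$ to $O(\pi_n)+o(\alpha)$. All the other exceptional probabilities are $O(n^{-c})=o(\alpha)$. ∎

### A.3 Proof of Theorem 3.1

Steps 1–4 take place on $\mathcal E$ and apply to all intervals simultaneously.

**Step 1: the intervals that can occur.** For $0\le i<j\le r+1$, say that $I=(s,e]$ has *type* $(i,j)$ if $|s-k_i^\ast|\le\rho_i$ and $|e-k_j^\ast|\le\rho_j$. Its *knots* are $s,k_{i+1}^\ast,\dots,k_{j-1}^\ast,e$. They are at least $d/2$ apart.

On $I$, write $X=\nu+u+\varepsilon$, where $\nu$ takes the values $\beta_i,\dots,\beta_{j-1}$ between successive knots. The remainder $u$ is supported within $\rho_i$ of $s$ and within $\rho_j$ of $e$, where its nonzero values are $-\Delta_i$ and $\Delta_j$. By (A.1), $|u|_1\prec\sqrt d$. Since the trend is bounded, $|u|_2\le(C|u|_1)^{1/2}\le z$. Put $\xi=u+\varepsilon$. Using (i), (A.2) and $\theta_l\sqrt d\ge1$, we obtain
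$$|\xi(J)|\le Cz\sqrt{|J|}\quad\text{for all intervals }J\subset I,\qquad 4|u|_1/d\le\theta_l\quad\text{for all }l.\tag{A.5}$$

**Step 2: if $j\ge i+2$, the test rejects.** Let $H=H_I[X]$, $M=\max_{I^\circ}|H|$, $\Delta_I=\max_{i<l<j}|\Delta_l|$ and $h=\lfloor d/2\rfloor$. For $i<l<j$, the points $k_l^\ast\pm h$ lie in $I^\circ$. By (iii),
$$4M\ge|H(k_l^\ast+h)-2H(k_l^\ast)+H(k_l^\ast-h)|\ge h(|\Delta_l|-2\theta_l).$$
Hence
$$M\ge d\Delta_I/10.\tag{A.6}$$

Each jump of $\nu$ affects at most $2m$ entries of $Y(\nu)$, each of size at most $\Delta_I\sqrt{m/2}$. The filter defining $Y$ has unit $\ell^2$ norm, so $|Y(u)|_2\le|u|_1$. With norms taken over $I^\circ$, (ii) and (A.1) give
$$|Y(X)|_2\le m\gamma^{-1/2}\Delta_I+|u|_1+C\sqrt n\prec d\Delta_I,$$
where we used $m\gamma^{-1/2}\le\sqrt{nm}$. Each coordinate of the bootstrap CUSUM path is conditionally Gaussian with variance at most $|Y(X)|_2^2$. Therefore
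$$p_I\le2n\exp\{-M^2/(8|Y(X)|_2^2)\}\le n^{-3}<\widetilde\alpha_I.$$

**Step 3: if $j\ge i+2$, then $|\widehat k_I-k_l^\ast|\le\rho_l$ for some $i<l<j$.** Let $k=\widehat k_I$. Since $w\le N/2$, (A.6) gives $\lambda\ge d\Delta_I/(5N)$ in Lemma A.1. If $k$ is a knot, we are done. Otherwise let $x<k<y$ be the neighboring knots. By symmetry assume $k-x\le y-k$, so that $y-k\ge d/4$. As $\nu$ is constant on $(x,y]$, the quantity bounded in Lemma A.1 is
$$\Lambda=|\bar\xi(x,k]-\bar\xi(k,y]|.$$

Suppose that $x=s$. Then (A.5) gives $\Lambda\le Cz/\sqrt{k-s}$, and Lemma A.1 yields $Cz\ge\lambda\sqrt N\ge d\Delta/(5\sqrt n)$. This contradicts (A.1).

So $x=k_l^\ast$ with $i<l<j$. Suppose that $k-x>\rho_l$. Applying (iii) to $(x,k]$ and $(x,y]$ gives $|\bar\varepsilon(x,k]|\le\theta_l$ and $|\bar\varepsilon(k,y]|\le3\theta_l$. Also, $u$ vanishes on $(x,k]$, and $|\bar u(k,y]|\le\theta_l$ by (A.5). Thus
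$$\frac{\gamma^2|\Delta_l|}{10}\le\frac{\lambda(y-x)}N\le\Lambda\le5\theta_l\le\frac{\gamma^2|\Delta_l|}{20},$$
a contradiction.

**Step 4: the p-value on an interval of type $(l,l+1)$.** For intervals $J'\subset J=(x,y]$ and a function $f$, put
$$\Psi_{J,J'}(f)=|J|^{-1/2}\max_{k\in J'}\Big|f(k)-f(x)-\frac{k-x}{y-x}\{f(y)-f(x)\}\Big|.$$
Let $I_l=(k_l^\ast,k_{l+1}^\ast]$ and $U_l(W)=\Psi_{I_l,I_l}(W\circ v)$. Two perturbation bounds are needed.

- Changing $f$ by at most $b$ at each point changes $\Psi_{J,J'}(f)$ by at most $2b/\sqrt{|J|}$.
- Suppose that $W$ satisfies (A.2) and that the endpoints of $J$ and $J'$ are within $b$ of those of $I_l$, where $1\le b\prec d$. Then $|\Psi_{J,J'}(W\circ v)-U_l(W)|\le C\sqrt{b\log n/d}$.

For the second bound, match each point of $J'$ with a nearest point of $I_l$, and conversely. The three values of $W\circ v$ move by $O(\sqrt{b\log n})$. The ratio $(k-x)/(y-x)$ moves by $O(b/|I_l|)$, and the normalization changes by a factor $1+O(b/|I_l|)$. Both multiply quantities of order $\sqrt{|I_l|\log n}$.

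Now let $I$ have type $(l,l+1)$. Then $\nu$ is constant, so $T_I=\Psi_{I,I^\circ}(f)$ with $f(k)=\varepsilon(0,k]+u(s,k]$. Moreover, $|f(k)-W(v_k)|\le z+|u|_1\prec\sqrt N$.

Given the data, $T_I^\ast$ has exactly the law of $\Psi_{I^\circ,I^\circ}(W^\ast\circ\widehat v)$, where $W^\ast$ is an independent Brownian motion and
$$\widehat v_k=v_{s+m}+\sum_{s+m<t\le k}\{Y_t(\varepsilon)+Y_t(u)\}^2,\qquad s+m\le k\le e-m.$$
By (ii) and Cauchy–Schwarz,
$$|\widehat v_k-v_k|\le n^{-c}d+C\sqrt N|u|_1+|u|_1^2\prec N.$$
Hence $|W^\ast(\widehat v_k)-W^\ast(v_k)|\prec\sqrt N$ whenever $W^\ast$ satisfies (A.2).

Apply the two perturbation bounds, the second with $b=m+\max_l\rho_l$. For a deterministic $\epsilon\prec1$ we obtain $|T_I-U_l(W)|\le\epsilon$. We also obtain $|T_I^\ast-U_l(W^\ast)|\le\epsilon$ with conditional probability at least $1-n^{-2}$. With $Q_l(x)=\mathbb P\{U_l(W)>x\}$, it follows that
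$$Q_l\{U_l(W)+2\epsilon\}-n^{-2}\le p_I\le Q_l\{U_l(W)-2\epsilon\}+n^{-2}.$$
By the lower bound on the increments of $v$, the coordinate of $U_l$ at the midpoint of $I_l$ has variance at least $c/\log n$. Lemma A.2 therefore gives
$$p_I=\{1+o(1)\}V_l+O(n^{-2}),\qquad V_l:=Q_l\{U_l(W)\}.\tag{A.7}$$
Unconditionally, $V_0,\dots,V_r$ are uniform on $(0,1)$. They are independent, because they use increments of $W$ over disjoint time intervals.

**Step 5: conclusion.** The interval $(0,n]$ has type $(0,r+1)$. On $\mathcal E$, by Steps 2 and 3, an interval of type $(i,j)$ with $j\ge i+2$ is split into intervals of types $(i,l)$ and $(l,j)$. Both have length at least $L$. By induction, BARBS records one point within $\rho_l$ of each $k_l^\ast$, and tests one interval of each type $(l,l+1)$. Thus $\widehat r_n=r$ exactly when none of these last $r+1$ tests rejects, and in that case $|\widehat k_l-k_l^\ast|\le\rho_l$ for all $l$.

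Put $\alpha_l=\alpha(\tau_{l+1}-\tau_l)\ge\alpha\gamma$. The test of type $(l,l+1)$ has level $\{1+o(1)\}\alpha_l$. By (A.7), there is a deterministic $\epsilon_n\to0$ such that it rejects if $V_l<(1-\epsilon_n)\alpha_l$ and does not reject if $V_l>(1+\epsilon_n)\alpha_l$. Since $\sum_l\alpha_l=\alpha$, the event in (3.1) differs from $\bigcap_l\{V_l>\alpha_l\}$ by a set of probability at most $2\epsilon_n\alpha+\mathbb P(\mathcal E^c)$. This proves (3.1), and for $r=0$ it proves (a).

The product in (3.1) is at least $1-\alpha$, and $\pi_n=o(\alpha)$ in each of the three cases listed in (b). It remains to bound $\mathbb P(\widehat r_n=r)$ when $\Theta=1$ and $\varpi=0$. There (A2) and (A4′) also hold with $\Delta_n=n^{-1/8}$, and the case $\varpi>0$ applies. ∎

### A.4 Proof of Theorem 3.2

Let $\widehat k$ be the first split point and $H=H_{(0,n]}[X]$. On $\mathcal A_n(b)$, the point $\widehat k$ is recorded, so it lies within $b$ of a true change point.

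(a) Take an integer $d\asymp n^\Theta$, and let $\gamma=d/n$ and $\Delta=n^{-\varpi}$. Place $k_1^\ast,\dots,k_4^\ast$ at $n/2-2d$, $n/2-d$, $n/2+d$ and $n/2+2d$. Let the five levels of the trend be $0,\Delta,0,-\Delta,0$. The CUSUM path $F$ of the trend is a trapezoid, equal to $0$ outside $(k_1^\ast,k_4^\ast)$ and to its maximum $\Delta d$ on $[k_2^\ast,k_3^\ast]$.

We may assume $b_n\ge1$. Choose integers $t_n$ with $b_n/t_n\to0$ and $t_n\gamma^4\Delta^2\to0$. Then $t_n=o(d)$. We have $\max|H-F|=O_p(\sqrt n)=o_p(\Delta d)$. For $|k-n/2|\le3d$, we have $w(k)\sim n/2$ and $|w'(k)|\le C\gamma$.

Consequently, with probability tending to one, $\widehat k$ is not within $b_n$ of $k_1^\ast$ or $k_4^\ast$, and $|\widehat k-k_2^\ast|\le b_n$ implies $\lambda:=H(\widehat k)/w(\widehat k)\in(0,3\gamma\Delta)$. In the latter case, for $k_2^\ast\le k\le k_2^\ast+t_n$,
$$H(k)-H(\widehat k)\le\lambda\{w(k)-w(\widehat k)\}\le C\gamma^2\Delta t_n.$$
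Since $F(k)\ge F(\widehat k)$, this forces
$$\max_{0\le t\le t_n}\varepsilon(k_2^\ast,k_2^\ast+t]\le\max_{|k-k_2^\ast|\le b_n}|\varepsilon(0,k]-\varepsilon(0,k_2^\ast]|+C\gamma^2\Delta t_n+2t_n|\bar\varepsilon(0,n]|.$$
The right side is $o_p(\sqrt{t_n})$. The left side, divided by $\sqrt{t_n}$, converges in law to $|\mathcal N(0,1)|$. Hence $\mathbb P(|\widehat k-k_2^\ast|\le b_n)\to0$. The point $k_3^\ast$ is symmetric.

(b) Choose $p\in(q,a+1)$. Let the errors be i.i.d. and symmetric, with $\mathbb P(|\varepsilon_i|>x)=x^{-p}$ for $x\ge1$. Let the trend be $1$ up to $k^\ast=n/2$ and $0$ afterwards. Put $b=\lceil C\log n\rceil$ and $k'=k^\ast+2b$.

For $i\in(k^\ast+b,k']$, let $E_i$ be the event that $\varepsilon_i>10b$ and that the other $|\varepsilon_j|$ with $j\in(k^\ast-b,k']$ sum to at most $6b$. These $b$ events are disjoint. Since $\mathbb E|\varepsilon_j|<4/3$, Markov's inequality gives $\mathbb P(E_i)\ge(10b)^{-p}/6$.

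By Doob's inequality, outside an event of probability $O(1/n)$, we have $|\bar X(0,n]|\le1$ and $H(k)>0$ for all $|k-k^\ast|\le b$. If $E_i$ also occurs, then for all such $k$,
$$H(k')-H(k)\ge10b-6b-3b>0,\qquad w(k')<w(k).$$
So $|\widehat k-k^\ast|>b$ with probability at least $cb^{1-p}-O(1/n)$. The claim follows because $p-1<a$. ∎

### A.5 Proofs of Remark 1 and Corollary 4.1

*Remark 1.* A test rejects exactly when at most $\lfloor\widetilde\alpha_IB\rfloor$ draws are at least $T_I$. Given the data, $W$ and all earlier draws, this count is $\mathrm{Bin}(B,p_I)$. On $\mathcal E$, each of the $r$ tests in Step 2 fails to reject with probability at most $n^{-3}/\widetilde\alpha_I$, by Markov's inequality. These probabilities sum to $o(\alpha)$.

For the test of type $(l,l+1)$, the conditional rejection probability is monotone in $p_I$ and in $\widetilde\alpha_I$. Bound it from both sides by means of (A.7), and integrate over the uniform variable $V_l$ using
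$$\int_0^1\mathbb P\{\mathrm{Bin}(B,p)\le j\}\,dp=\frac{j+1}{B+1},\qquad 0\le j\le B.$$
Both bounds integrate to $\{1+o(1)\}\alpha_l+O(B^{-1}+n^{-2})=\{1+o(1)\}\alpha_l$. This gives (a), and a union bound over $l$ gives the lower bounds in (b). ∎

*Corollary 4.1.* Let $\theta=\gamma\Delta/100$ and $\rho=K\theta^{-2}\log n\prec d$. Work on $\mathcal E\cap\{\widehat r_n=r\}$, and exclude the event in (A.4) at every $k_l^\ast$. This costs a further probability $O(\pi_n)+o(\alpha)$.

The interval $I=(\widehat k_{l-1},\widehat k_{l+1}]$ has type $(l-1,l+1)$. After a change of sign, $H_I[\nu]$ is a nonnegative tent with apex $k_l^\ast$. Its height is at least $\Delta d/4$ and its slopes are at least $50\theta$ in absolute value. By (A.5), $|H_I[\xi]|\le Cz\sqrt n\prec\Delta d$, so $\widetilde k_l$ maximizes $H_I[X]$ itself.

Let $J\subset I$ have an endpoint at $k_l^\ast$ and length at least $\rho$. It meets the support of $u$ only if $|J|\ge d/4$, and $4|u|_1/d\le\theta$. Hence $|\bar\xi(J)|\le2\theta$. Splitting $I$ at $k_l^\ast$ also gives $|\bar\xi(I)|\le2\theta$. Thus, for $|k-k_l^\ast|\ge\rho$,
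$$H_I[X](k)-H_I[X](k_l^\ast)\le(-50\theta+4\theta)|k-k_l^\ast|<0.$$
Therefore $|\widetilde k_l-k_l^\ast|<\rho$. ∎
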